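# Energy Models from Score Models via In-Context Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much expressive power a score model loses when it is required to be the gradient of a scalar network. Our main result is that, at polynomial size, the loss in accuracy is essentially a factor of the dimension $d$. Specifically, for every $\kappa\in[1,d]$, we convert a score network of size $S$ into an energy network of size $S^2(2dR/\delta)^{O(d/\kappa)}$ whose score error is at most $\kappa$ times the original error plus $\delta$. This holds simultaneously for all Gaussian-smoothed distributions with data in $[-R,R]^d$, with no isoperimetric assumption. The energy network runs noisy gradient descent, driven by the score network, inside its forward pass. We also prove nearly matching lower bounds under cryptographic assumptions. If one-way functions exist, some distributions have polynomial-size score networks with squared error $d^{-0.99}$, while every polynomial-size energy network has squared error $\Omega(d/\log d)$. If exponentially secure pseudorandom generators exist, our size bound is optimal up to a factor $\log d$ in the exponent for $\log d\le\kappa\le d/\log^2 d$.

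## 1 Introduction

We compare the two standard ways of representing the score $\nabla\log p$ of a density $p$. An unconstrained vector-valued network is cheap to evaluate and is the common choice in practice. The gradient of a scalar network offers more: it gives an unnormalized density, permits Metropolis corrections, and supports convergence proofs for plug-and-play restoration [Hurault et al., 2022; Dai and Du, 2026]. Salimans and Ho [2021] asked which of the two should be modeled, and compared them experimentally. To our knowledge, the underlying question of expressive power is open.

> **Question 1.** If a small network approximates the score of a distribution, does the gradient of some small network approximate it equally well?

We show that the answer is yes up to a factor $d$ in the error. If one-way functions exist, it is no for every factor $d^{1-\eta}$ with $\eta>0$.

**(i) From Energy to Score.** This direction is easy, because one network can compute the derivative of another (Remark 1).

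**(ii) From Score to Energy.** This direction faces two obstacles.

- **(C1)** A score network is accurate only on average over $p$. Line integrals from a base point cross regions where it is arbitrary. Langevin dynamics may need exponential time to mix, and it leaks into those regions long before then.
- **(C2)** We need an accurate *gradient*. A network that approximates the values of a potential can have an exponentially large gradient.

Our approach resembles the in-context deep learning construction of Wu et al. [2024]. They show that a fixed network can carry out many gradient steps for another deep network in one forward pass. Each block evaluates the inner network, caches intermediate terms, combines them in element-wise multiplication layers, and averages over a batch. We use a similar design to descend on the input of the inner network instead of its parameters. The cached terms yield the work done along each trajectory, and a tempered exponential average of that work is the potential we need.

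**Contributions.**

- **An Explicit Potential.** To every smooth periodic vector field we attach a potential that satisfies a pointwise differential inequality. One integration by parts bounds its score error for all distributions at once (Lemma 3). This resolves (C1).
- **Conversion by ReLU Networks.** We compute this potential in context and turn accurate values into accurate gradients, which resolves (C2). The result is a trade-off between size and accuracy (Theorem 1).
- **Nearly Matching Lower Bounds.** We use pseudorandom generators to separate the two parameterizations (Theorem 2 and Corollaries 2.1 and 2.2).

**Organization.** Section 2 states the problem. Section 3 gives the conversion and Section 4 the lower bound. Appendix A discusses earlier work and limitations, Appendix B lists standard tools, and Appendix C contains the proofs.

**Notations.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The standard Gaussian density on $\mathbb R^d$ is $\mathsf n_d$. Scalar functions act on vectors coordinatewise, and $\mathrm{clip}_I$ is the projection onto an interval $I$. Logarithms are natural. The letters $c,C$ and the notation $O(\cdot)$ refer to positive absolute constants unless we say otherwise.

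## 2 Preliminaries: Score Networks and Energy Networks

**Definition 1 (Network).** A *network* is a directed acyclic graph in which each non-input node computes an affine function of its predecessors, optionally followed by ReLU. All weights and biases lie in $[-2,2]$. Its *size* is the number of nodes plus edges. A *score network* computes a map $s:\mathbb R^d\to\mathbb R^d$. An *energy network* computes a map $E:\mathbb R^d\to\mathbb R$ and represents the field $-\nabla E$, which is defined almost everywhere.

The bound on the weights is a normalization, since a constant of magnitude $M$ costs $O(\log(2+M))$ extra nodes.

**Definition 2 (Score Error).** For $R\ge1$, let $\mathcal P(d,R)$ be the set of densities of $X=Y+Z$, where $Y$ takes values in $[-R,R]^d$ and $Z\sim N(0,I_d)$ is independent of $Y$. For $p\in\mathcal P(d,R)$ and a vector field $s$, put
$$\mathrm{err}_p(s):=\|s-\nabla\log p\|_{L^2(p)}.$$

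Other noise levels reduce to this one by scaling. Tweedie's formula states that $\nabla\log p(x)=\mathbb E[Y\mid X=x]-x$. Hence $\mathrm{err}_p(s)^2$ is the excess mean squared error of the denoiser $x+s(x)$ over the optimal denoiser. For comparison, the identity map has mean squared error $d$.

**Remark 1 (The Easy Direction).** Let $E$ have size $S$. Its partial derivatives are bounded by $3^S$, and it has at most $2^S$ pieces on any line. Under $p$, the conditional density of one coordinate given the others is at most $1$. So a difference quotient with step $\tau$ equals $\partial_iE$ outside a set of probability $2^S\tau$. For $\delta\in(0,1)$, the choice $\tau=\delta^2/(4d\cdot18^S)$ gives a score network of size $O(d(S+\log(1/\delta)))$ within $\delta$ of $-\nabla E$ in $L^2(p)$.

We formalize Question 1 as follows.

**Problem 1 (Score-to-Energy Conversion).** Given a score network $s$, a density $p\in\mathcal P(d,R)$, a factor $\kappa\ge1$ and a tolerance $\delta>0$, how large must an energy network $E$ be to satisfy
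$$\mathrm{err}_p(-\nabla E)\le\kappa\cdot\mathrm{err}_p(s)+\delta\ ?$$

## 3 In-Context Langevin Dynamics on Score Networks

Section 3.1 regularizes the score network. Section 3.2 defines the potential, and Section 3.3 builds a network for it.

### 3.1 Problem Setup: A Smooth Periodic Drift

Fix a score network $s$ of size $S$, together with $R\ge1$, $\delta\in(0,1)$ and $\kappa\in[1,d]$. For a large absolute constant $C_0$, set
$$\theta:=\frac1{\kappa+1},\qquad \lambda:=\Big(\frac{\theta\delta}4\Big)^2,\qquad Q:=\frac{C_0dR}{\delta},\qquad B:=R+Q,\qquad T:=4(B+1).$$
Note that $1/(2d)\le\theta\le1/2$. Let $\Omega:=[-B,B]^d$ and $\Omega^+:=[-B-1,B+1]^d$. Every $p\in\mathcal P(d,R)$ satisfies
$$p(\mathbb R^d\setminus\Omega)\le2d\,e^{-Q^2/2}.\tag{3.1}$$

*Periodic* means $T$-periodic in each coordinate. The symbol $\mathsf P$ denotes $Q^C$ for an absolute constant $C$, which may change between occurrences and does not depend on $C_0$.

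**Lemma 1 (Regularize $s$).** There is a smooth periodic field $b$, with derivatives of orders $0$ to $3$ bounded by $\mathsf P$, such that
$$\mathrm{err}_p(b)\le\mathrm{err}_p(s)+\frac\delta{4d}\qquad\text{for all }p\in\mathcal P(d,R).$$
For each $h\in(0,1)$ there is a continuous periodic field $\hat b$ with values in $[-3B,3B]^d$ and $\sup|\hat b-b|\le h$. For every $M\ge1$, this field agrees on $[-M,M]^d$ with a network of size $S^2(QM/h)^{O(1)}$.

*Proof Sketch.* We fold the input, clip the output, and average over small translations. The proof is in Appendix C.1. ∎

### 3.2 Explicit Potential of a Vector Field

**Definition 3 (Tilted Generator).** For a smooth periodic function $\phi$, let
$$\mathcal A\phi:=\operatorname{div}J+(1-\theta)\,b\cdot J,\qquad J:=\nabla\phi-\theta\phi\,b.$$

**Lemma 2 (Existence and Regularity).** The equation
$$\lambda\phi-\mathcal A\phi=\lambda\tag{3.2}$$
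has a smooth periodic solution $\phi\ge\phi_0$, for a constant $\phi_0\in[1/\mathsf P,1]$. The function $u:=\theta^{-1}\log\phi$ has derivatives of orders $0$ to $3$ bounded by $\mathsf P$.

*Proof Sketch.* The operator $\mathcal A$ is dissipative in $L^{1/\theta}$ for every $b$, which gives existence and positivity. Bernstein's method bounds $\nabla\log\phi$. The proof is in Appendix C.2. ∎

The next lemma explains this choice of $u$. It assumes nothing about the mixing time of $p$.

**Lemma 3 (Error of the Potential).** For every $p\in\mathcal P(d,R)$,
$$\mathrm{err}_p(\nabla u)\le\kappa\cdot\mathrm{err}_p(b)+\delta/4.$$

*Proof.* Put $r:=\nabla u-b$. Then $J=\theta\phi r$ and $\nabla\phi=\theta\phi(r+b)$. So (3.2) becomes
$$\theta\big(\operatorname{div}r+b\cdot r+\theta|r|^2\big)=\frac{\mathcal A\phi}{\phi}=\lambda-\frac\lambda\phi\le\lambda.\tag{3.3}$$
Let $e:=b-\nabla\log p$, and take norms and inner products in $L^2(p)$. The field $r$ and its derivatives are bounded, so $\int p\operatorname{div}r=-\langle r,\nabla\log p\rangle$. Integrating (3.3) against $p$ gives $\langle e,r\rangle+\theta\|r\|^2\le\lambda/\theta$. Completing the square,
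$$\Big\|r+\frac e{2\theta}\Big\|^2\le\frac{\|e\|^2}{4\theta^2}+\frac\lambda{\theta^2}.$$
Since $\theta\le1/2$, we conclude that
$$\mathrm{err}_p(\nabla u)=\|r+e\|\le\frac{\|e\|}{2\theta}+\frac{\sqrt\lambda}\theta+\Big(\frac1{2\theta}-1\Big)\|e\|=\kappa\|e\|+\frac\delta4.\qquad∎$$

### 3.3 ReLU Networks Compute the Potential In-Context

**Definition 4 (In-Context Langevin Dynamics).** Fix a step size $h$ and take $\hat b$ from Lemma 1. Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors. Starting from $X_0=x$ and $W_0=0$, set
$$
\begin{aligned}
X_{l+1}&=X_l+h\,\hat b(X_l)+\sqrt{2h}\,\xi_l,\\
\bar b_l&=\hat b(X_l)+\hat b(X_{l+1}),\\
W_{l+1}&=W_l+\sqrt{h/2}\;\xi_l\cdot\bar b_l+\tfrac h4|\bar b_l|^2.
\end{aligned}\tag{3.4}
$$
With $\gamma:=1/(1+\lambda h)$ and a number of steps $L$, define
$$\Phi(x):=(1-\gamma)\sum_{l=0}^{L-1}\gamma^l\,\mathbb E\,e^{-\theta W_l}.$$

The *work* $W_l$ is a discrete line integral of $\hat b$ along the trajectory.

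**Overview of the Proof Strategy.**

- **Step 1.** We show that $\Phi$ approximates $\phi$, and bound the second moment of $e^{-\theta W_l}$ (Lemma 4).
- **Step 2.** We unroll (3.4) for a fixed batch of noise sequences. This gives a network for the values of $u$ on a grid (Lemma 5).
- **Step 3.** We turn these values into an accurate gradient (Lemma 6) and obtain Theorem 1.

**Step 1.** Comparing two trajectories costs a factor exponential in the running time, as in Corollary 1.1 of Wu et al. [2024]. We compare one-step expectations instead, so that the relative errors only add up.

**Lemma 4 (Approximate $\phi$).** For every $\eta\in(0,1/10]$ there are $h$ and $L$, with $1/h,L\le(Q/\eta)^{O(1)}$, such that for all $x$ and $l$,
$$\Big|\frac{\Phi(x)}{\phi(x)}-1\Big|\le2\eta,\qquad\mathbb E\,e^{-2\theta W_l}\le\big(T/\sqrt h\big)^{2\theta d}.$$

*Proof Sketch.* The quantity $e^{-W_l}$ is the likelihood ratio of the reversed path to the forward path, which gives the moment bound. A Taylor expansion of one step reproduces (3.3). The proof is in Appendix C.3. ∎

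**Remark 2 (Role of $\theta$).** Lemma 3 loses a factor of about $1/\theta$, while the second moment in Lemma 4 is exponential in $\theta d$. This is the source of the trade-off. At $\theta\approx1/d$, a polynomial batch suffices.

**Step 2.** For $\tau\in(0,1)$, let $\Lambda_\tau:=\tau\mathbb Z^d\cap\Omega^+$.

**Lemma 5 (Approximate $u$).** There is a network $F$ of size $S^2(Q/\tau)^{O(\theta d)}$ with $|F-u|\le\tau^2$ on $\Lambda_\tau$.

*Proof Sketch.* Each block evaluates the inner network $\hat b$, updates $X_l$, and uses one element-wise multiplication layer to update $W_l$. A final layer averages over the batch. The proof is in Appendix C.4. ∎

**Step 3.** Let $H\in[1,\mathsf P]$ bound $|u|$, $|\nabla u|$ and $|\nabla^2u|$.

**Lemma 6 (Approximate $\nabla u$).** Let $\tau\le1/(126d^3H)$, and let $F$ be a network with $|F-u|\le\tau^2$ on $\Lambda_\tau$. There is an $(H+1)$-Lipschitz network $\hat u$, of size $O(d^2)\,\mathrm{size}(F)+(Q/\tau)^{O(1)}$, such that $\hat u-u$ is $126d^3H\tau$-Lipschitz on $\Omega$.

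*Proof Sketch.* We build local affine models on $d+1$ shifted grids and take their maximum. A small bonus ensures that the winning model is never evaluated near the boundary of its cell. The proof is in Appendix C.5. ∎

**Theorem 1 (Score-to-Energy Conversion).** Let $s$ be a score network of size $S$ on $\mathbb R^d$. For all $R\ge1$, $\delta\in(0,1)$ and $\kappa\in[1,d]$, there is an energy network $E$ of size
$$S^2\,(2dR/\delta)^{O(d/\kappa)}$$
such that
$$\mathrm{err}_p(-\nabla E)\le\kappa\cdot\mathrm{err}_p(s)+\delta\qquad\text{for every }p\in\mathcal P(d,R).$$

*Proof.* Apply Lemmas 5 and 6 with $\tau=\delta/(504d^3H)\ge1/\mathsf P$, and put $E:=-\hat u$. The size bound follows from $1/2\le\theta d\le d/\kappa$. By (3.1), for large $C_0$,
$$\|\nabla\hat u-\nabla u\|_{L^2(p)}\le\frac\delta4+(2H+1)\big(2de^{-Q^2/2}\big)^{1/2}\le\frac\delta2.$$
Lemmas 1 and 3 give $\mathrm{err}_p(\nabla u)\le\kappa\,\mathrm{err}_p(s)+\delta/2$. Adding the two bounds proves the theorem. ∎

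Taking $\kappa=d$ gives a conversion with polynomial overhead.

**Corollary 1.1 (Polynomial Size).** There is an energy network of size $S^2(2dR/\delta)^{O(1)}$ with $\mathrm{err}_p(-\nabla E)\le d\cdot\mathrm{err}_p(s)+\delta$ for every $p\in\mathcal P(d,R)$.

## 4 Lower Bounds with Pseudorandom Generators

We now show that Theorem 1 is nearly optimal, even if $E$ may depend on $p$. We place the data along two paths that end at the same point. Their starting distributions are computationally indistinguishable, but the density at one start is $e^{\Omega(d)}$ times the density at the other. A score network does not need to tell the two starts apart. An accurate energy must do so, because the paths connect them.

**Definition 5 (Secure Generator).** Let $G:\{\pm1\}^n\to\{\pm1\}^m$, and let $k$ and $U$ be uniform on $\{\pm1\}^n$ and $\{\pm1\}^m$. The *advantage* of a Boolean circuit is the absolute difference between its acceptance probabilities on $G(k)$ and on $U$. We call $G$ *$\Sigma$-secure* if every circuit of size at most $\Sigma$ has advantage less than $1/3$.

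Fix a large absolute constant $C_1$ and then a small one $c_1$. Let $m\ge2$, $n\ge1$ and $A$ satisfy
$$A\ge C_1\sqrt{\log m},\qquad n\log D\le c_1m,\qquad\text{where }D:=A\sqrt m.\tag{4.1}$$
Put $d:=n+m$ and $\ell:=D/\sqrt n$. These conditions imply that $m$ is large, $d\le2m$ and $\ell\ge A$.

**Definition 6 (Hard Distribution).** Let $\omega_0\in\mathbb R$ and the coordinates of $\omega\in\mathbb R^n$ have density $\varpi(y)=\cos^2(\pi y/2)$ on $[-1,1]$. Take these variables, $k$, $U$ and $Z\sim N(0,I_d)$ to be independent. For $g\in\{\pm1\}^m$, define $X_g(t):=Y_g(t)+Z$, where
$$
Y_g(t):=\begin{cases}\big(\ell(2tk+\omega),\ A(3+\omega_0)\,g\big),&0\le t\le1,\\[2pt]
\big(\ell(2k+\omega),\ (2-t)A(3+\omega_0)\,g\big),&1\le t\le2.\end{cases}
$$
Let $p$ be the density of $X_g(t)$, where $t$ is an independent uniform point of $[0,2]$ and an independent fair coin sets $g=G(k)$ or $g=U$.

We have $p\in\mathcal P(d,4D)$ and $|\dot Y_g|\le4D$. The first leg of each path reveals the seed $k$, and the second erases $g$. Thus $X_g(2)$ does not depend on $g$, while $X_g(0)$ depends on $k$ only through $g$.

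**Lemma 7 (A Small Score Network).** If $G$ has a Boolean circuit of size $S_G$, then some score network $s$ of size $O(S_G)+D^{O(1)}$ has $\mathrm{err}_p(s)\le Cn/D$.

*Proof Sketch.* The score in the first $n$ coordinates is small, so we output zero there. On the first leg, the rest of the score is nearly determined by the last $m$ coordinates. On the second leg, the network reads the seed and evaluates $G$. The proof is in Appendix C.6. ∎

**Lemma 8 (Density Gap).** With probability at least $0.95$, we have $\|Z\|_\infty\le A/4$ and
$$\log p\big(X_{G(k)}(0)\big)-\log p\big(X_U(0)\big)\ge m/2.$$

*Proof Sketch.* One start spreads its mass over at most $2^n$ sign patterns, and the other over $2^m$. The proof is in Appendix C.7. ∎

**Theorem 2 (Lower Bound for Energy Networks).** Assume (4.1), and let $G$ be $\Sigma$-secure. For the density $p$ of Definition 6, every energy network $E$ of size at most $\Sigma^{c}$ satisfies
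$$\mathrm{err}_p(-\nabla E)>\frac m{6400D}.$$

*Proof Sketch.* If the error is smaller, then $E+\log p$ changes little along both paths. By Lemma 8, the values of $E$ then distinguish $G(k)$ from $U$. The proof is in Appendix C.8. ∎

**Corollary 2.1 (The Factor $d$ Is Necessary).** Suppose that one-way functions secure against polynomial-size circuits exist, and fix $\eta\in(0,1)$. There are densities $p_d\in\mathcal P(d,d)$ and polynomial-size score networks $s_d$ with the following property. Every polynomial-size family of energy networks $E_d$ satisfies, for all large $d$,
$$\mathrm{err}_{p_d}(s_d)^2\le d^{-1+\eta},\qquad\mathrm{err}_{p_d}(-\nabla E_d)^2\ge\frac{c\,d}{\log d}.$$
In particular, the factor $d$ in Corollary 1.1 cannot be replaced by $d^{1-\eta}$.

**Corollary 2.2 (The Trade-off Is Nearly Optimal).** Suppose that for some $c_*>0$ and all large $n$, there is a generator from $n$ to $n+1$ bits, computed by circuits of size $n^{O(1)}$, against which circuits of size $2^{c_*n}$ have advantage less than $2^{-c_*n}$. Let $d$ be large and $\log d\le\kappa\le d/\log^2d$. Then there are $p\in\mathcal P(d,d)$ and a score network $s$ of size $d^{O(1)}$ such that
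$$\mathrm{err}_p(-\nabla E)\le\kappa\cdot\mathrm{err}_p(s)+1\quad\Longrightarrow\quad\mathrm{size}(E)\ge2^{\Omega(d/\kappa)}.$$
Here the constants may depend on the generator.

Both corollaries are proved in Appendix C.9. For the instances in Corollary 2.2, Theorem 1 gives size $2^{O((d/\kappa)\log d)}$.

## 5 Conclusion

An energy network can match any score network up to a factor $d$ in the error, with polynomial overhead (Corollary 1.1). A smaller factor $\kappa$ can be achieved at a cost exponential in $d/\kappa$, up to logarithms (Theorem 1). Under the stated cryptographic assumptions, both results are nearly optimal (Corollaries 2.1 and 2.2).

**Extensions.** The proof of Theorem 2 uses only that $E$ is locally Lipschitz and can be evaluated to additive error $1/2$ by a small circuit. It therefore covers every architecture with these two properties.

**Applications.** Corollary 2.1 is also a statement about denoising. A small unconstrained denoiser has vanishing total excess risk, while every small gradient-step denoiser $x-\nabla E(x)$ has excess risk $\Omega(1/\log d)$ per coordinate.

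**Related Work and Limitations.** These appear in Appendix A.

# Supplementary Material

## A Related Work and Limitations

### A.1 Related Work

**Energy versus Score.** Reehorst and Schniter [2019] observe that common denoisers are not gradients. Saremi [2019] argues that exact symmetry of the Jacobian severely restricts a deep feed-forward network. Salimans and Ho [2021] and Hurault et al. [2022] find experimentally that suitable energy architectures can match unconstrained ones. Chao et al. [2023] instead penalize the asymmetry during training. The choice is still discussed in recent work [Dai and Du, 2026; Aarts et al., 2026], and Ducotterd et al. [2026] give obstacle (C2) as a reason to model the vector field directly.

**Existence of a Potential.** The closest positive results do not bound the size of the energy. The Helmholtz decomposition in $L^2(p)$ shows that some gradient field is at least as accurate as a given field; see Horvat and Pfister [2024]. Brown [1971] shows that admissible estimators of a Gaussian mean are generalized Bayes, and hence of gradient form. Chaudhari et al. [2024] prove universal approximation of gradient fields. Chewi et al. [2025] estimate densities efficiently from scores given at all noise levels. Our results differ in three ways.

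- **Size.** We bound the size of the energy network in terms of the size of the score network.
- **Input.** We use the score at a single noise level, and one conversion serves all distributions.
- **Optimality.** We show that, under cryptographic assumptions, the lossless existence statements fail at polynomial size.

**Algorithms inside Networks.** The design of Section 3.3 resembles that of Wu et al. [2024], although we do not invoke their theorems. Marwah et al. [2023] unroll gradient descent to bound the complexity of solutions of elliptic equations.

**Borrowed Ideas.** The tilted generator and the reversed-path identity come from fluctuation theory [Jarzynski, 1997; Lebowitz and Spohn, 1999]. At $\theta=1/2$, the operator $-\mathcal A$ is a Schrödinger operator, and $\phi$ is a multiple of the landscape function of $\lambda-\mathcal A$ [Filoche and Mayboroda, 2012]. The integration by parts in Lemma 3 is the one behind score matching [Hyvärinen, 2005]. Lu et al. [2021] use shifted copies of a network to remove errors near cell boundaries.

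Kearns et al. [1994] distinguish generating a distribution from evaluating its probabilities. Cryptographic hardness is known for learning scores [Song, 2024] and for posterior sampling [Gupta et al., 2024]. The latter work also stores a seed and its image in separate blocks of coordinates. Neither compares the two parameterizations.

### A.2 Limitations

- Theorem 1 is unconditional, but the superpolynomial lower bounds require cryptographic assumptions. A factor $\log d$ remains between the two exponents.
- Theorem 1 applies to each noise level separately, and Theorem 2 concerns one noise level. We do not prove a separation for distributions that have small score networks at *all* noise levels.
- The polynomial exponents are large, and the hard distribution is artificial. We make no claims about training or about natural data.

## B Supplementary Theoretical Backgrounds

### B.1 Networks

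We use four elementary facts.

**(N1)** A network of size $S$ is $3^S$-Lipschitz in $\ell_\infty$, as one sees by summing over paths. Maxima, minima, absolute values and clipping are computed exactly. A Boolean circuit on $\{\pm1\}$ is simulated at linear size by $\min$, $\max$ and negation.

**(N2)** Let $M\ge2$ and $\eta\in(0,1)$. A function on $[-M,M]$ that is $M$-Lipschitz and bounded by $M$ is approximated within $\eta$ by a network of size $(M/\eta)^{O(1)}$. Piecewise linear interpolation achieves this.

**(N3) Element-Wise Multiplication.** Let $\mathrm{sq}$ be the piecewise linear interpolant of $y^2$ on $[-M,M]$ with mesh at most $\eta$. Put
$$\mathrm{mul}(a,y):=\mathrm{sq}\Big(\frac{a+y}2\Big)-\mathrm{sq}\Big(\frac{a-y}2\Big).$$
For $|a|,|y|\le M$, the error $\mathrm{mul}(a,y)-ay$ is bounded by $\eta$ and is $\eta$-Lipschitz in $y$. This follows from $0\le\mathrm{sq}(y)-y^2\le\eta^2/4$ and $|\mathrm{sq}'(y)-2y|\le\eta$. The size is $(M/\eta)^{O(1)}$.

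**(N4)** On inputs in $\{\pm1\}^m$, a network of size $S$ can be evaluated within $1$ by a Boolean circuit of size $S^{O(1)}$. All node values are $2^{O(S)}$, so fixed-point arithmetic with $O(S)$ bits suffices.

### B.2 Pseudorandom Generators

**(G1)** [Håstad et al., 1999] Suppose that one-way functions secure against polynomial-size circuits exist. Then for every polynomial output length there is a polynomial-time generator against which all polynomial-size circuit families have negligible advantage.

**(G2)** [Goldreich, 2001, Section 3.3] Suppose a generator from $n$ to $n+1$ bits has a circuit of size $S_0$, and circuits of size $\Sigma$ have advantage less than $\varepsilon$ against it. Iterating it gives a generator from $n$ to $m$ bits with a circuit of size $O(mS_0)$. Circuits of size $\Sigma-O(mS_0)$ have advantage less than $m\varepsilon$ against the new generator.

## C Proofs of Main Text

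### C.1 Proof of Lemma 1

Let $\mathrm{fold}$ be the $T$-periodic triangular wave that equals the identity on $[-B-1,B+1]$. Put
$$\tilde s(x):=\mathrm{clip}_{[-3B,3B]}\big(s(\mathrm{fold}(x))\big),\qquad b(x):=\mathbb E\,\tilde s(x+\rho\zeta),\qquad\rho:=Q^{-6}.$$
Here $\zeta$ has independent coordinates with a fixed smooth density supported in $[-1,1]$. For $j\le3$, each partial derivative of order $j$ of each coordinate of $b$ is at most $CB\rho^{-j}\le\mathsf P$.

Let $p\in\mathcal P(d,R)$. Tweedie's formula gives $\|\nabla\log p\|_\infty\le3B$ on $\Omega^+$ and $\|\nabla\log p\|_{L^4(p)}\le\|Z\|_{L^4}\le2\sqrt d$. The Hessian $\nabla^2\log p=\mathrm{Cov}(Y\mid X)-I$ has operator norm at most $dR^2$. Clipping does not increase the error on $\Omega^+$, so
$$\big\|(\tilde s-\nabla\log p)\mathbf 1_{\Omega^+}\big\|_{L^2(p)}\le\min\{\mathrm{err}_p(s),\,6B\sqrt d\}.$$
For $x\in\Omega$ and $\|y\|_\infty\le\rho$, we have $p(x)\le e^{3Bd\rho}p(x+y)$. We split the error into its parts inside and outside $\Omega$ and use (3.1):
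$$\mathrm{err}_p\big(\tilde s(\cdot+y)\big)\le\mathrm{err}_p(s)+6B\sqrt d\,\big(e^{3Bd\rho/2}-1\big)+d^{3/2}R^2\rho+5B\sqrt d\,\big(2de^{-Q^2/2}\big)^{1/4}.$$
For large $C_0$, the last three terms sum to at most $1/Q\le\delta/(4d)$. Averaging over $y=\rho\zeta$ proves the first claim.

Next let $\hat b(x):=\frac1I\sum_{i=1}^I\tilde s(x+\rho\zeta_i)$, where the $\zeta_i$ are independent copies of $\zeta$. Both $b$ and $\hat b$ are $3^S$-Lipschitz in $\ell_\infty$. Take an $\ell_\infty$-net of a period cell with mesh $h3^{-S}/(4\sqrt d)$. The logarithm of its cardinality is $O(d(S+\log(Q/h)))$.

By Hoeffding's inequality and a union bound, some realization with $I=S(Q/h)^{O(1)}$ has $\|\hat b-b\|_\infty\le h/(2\sqrt d)$ at all net points. Then $|\hat b-b|\le h$ everywhere. On $[-M-1,M+1]$ the map $\mathrm{fold}$ has $O(M)$ pieces, which gives the size bound. ∎

### C.2 Proof of Lemma 2

**Existence.** Work on the torus, and put $\alpha:=1/\theta\ge2$. Note that $1-\theta=(\alpha-1)\theta$. For smooth $\phi$, integration by parts gives
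$$\int\phi_+^{\alpha-1}\mathcal A\phi=-(\alpha-1)\int_{\{\phi>0\}}\phi^{\alpha-2}|J|^2\le0.\tag{C.1}$$
Hence $(\lambda-\mathcal A)\phi\le0$ implies $\lambda\int\phi_+^\alpha\le0$, that is, $\phi\le0$.

The map $\lambda-\mathcal A:H^2\to L^2$ is a compact perturbation of $1-\Delta$, and its kernel consists of smooth functions. The implication above, applied to $\pm\phi$, shows that the kernel is trivial. By the Fredholm alternative and elliptic regularity, (3.2) has a smooth solution. Applying the implication to $-\phi$ shows that $\phi\ge0$.

Expanding Definition 3 gives
$$\mathcal A\phi=\Delta\phi+\beta\cdot\nabla\phi-V\phi,\qquad\beta:=(1-2\theta)b,\qquad V:=\theta\operatorname{div}b+\theta(1-\theta)|b|^2.$$
At a minimum of $\phi$, equation (3.2) yields $\lambda\le(\lambda+\sup|V|)\phi$. So we may take $\phi_0:=\lambda/(\lambda+\sup|V|)$. Also, (3.2) and (C.1) give $\int\phi^\alpha\le\int\phi^{\alpha-1}$, so $\min\phi\le1$.

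**First Derivatives.** The function $v:=\log\phi$ satisfies
$$\Delta v+|\nabla v|^2+\beta\cdot\nabla v=V+\lambda-\lambda e^{-v}.\tag{C.2}$$
Consider a point where $|\nabla v|^2$ is maximal. There $\nabla^2v\,\nabla v=0$ and $|\nabla^2v|^2+\nabla v\cdot\nabla\Delta v\le0$. Differentiating (C.2), we obtain at this point
$$|\nabla^2v|^2\le\nabla v^\top(\nabla\beta)\nabla v-\nabla V\cdot\nabla v-\lambda e^{-v}|\nabla v|^2\le\mathsf P(1+|\nabla v|^2).$$
Equation (C.2) also gives $|\nabla v|^2\le\sqrt d\,|\nabla^2v|+\mathsf P(1+|\nabla v|)$. Together these inequalities imply $\sup|\nabla v|\le\mathsf P$. Since $\phi_0\le\min\phi\le1$ and the torus has diameter at most $\mathsf P$, we also have $\sup|v|\le\mathsf P$.

**Higher Derivatives.** For smooth periodic $f$ and $t>0$, write $f=e^{t\Delta}f-\int_0^te^{t'\Delta}\Delta f\,dt'$. The heat kernel bound $\sup|\nabla e^{t\Delta}f|\le t^{-1/2}\sup|f|$ gives
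$$\sup|\nabla f|\le t^{-1/2}\sup|f|+2t^{1/2}\sup|\Delta f|.$$
Taking $t$ to be a small inverse power of $Q$, we see that $\sup|f|\le\mathsf P$ and $|\Delta f|\le\mathsf P(1+|\nabla f|)$ imply $\sup|\nabla f|\le\mathsf P$.

Apply this first to $f=\partial_iv$ and then to $f=\partial_i\partial_jv$. In each case, differentiating (C.2) shows that $\Delta f+(2\nabla v+\beta)\cdot\nabla f$ involves only quantities that are already bounded by $\mathsf P$. These include $e^{-v}\le1/\phi_0$ and the derivatives of $b$ up to order $3$. Finally, $u=v/\theta$ and $1/\theta\le2d$. ∎

### C.3 Proof of Lemma 4

**Moment Bound.** Let $q(\cdot\mid x)$ be the density of $N(x+h\hat b(x),2hI)$. From (3.4),
$$X_l-X_{l+1}-h\hat b(X_{l+1})=-\sqrt{2h}\,\xi_l-h\bar b_l.$$
Therefore
$$e^{-(W_{l+1}-W_l)}=\frac{q(X_l\mid X_{l+1})}{q(X_{l+1}\mid X_l)}.$$
It follows that $\mathbb E\,e^{-W_l}=(\mathcal Q^l1)(x)$, where $\mathcal Qf(x):=\int q(x\mid y)f(y)\,dy$.

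Since $\hat b$ is periodic, $\mathcal Q$ preserves periodicity and preserves the integral over a period cell. Its kernel on the torus is a periodized Gaussian, which is at most $((4\pi h)^{-1/2}+1/T)^d\le h^{-d/2}$. Hence $\mathbb E\,e^{-W_l}\le(T/\sqrt h)^d$. By Jensen's inequality,
$$\mathbb E\,e^{-aW_l}\le(T/\sqrt h)^{ad}\qquad\text{for }0\le a\le1.\tag{C.3}$$
The case $a=2\theta$ is the second claim of the lemma.

**One Step.** Define the positive operator $\mathcal Kf(x):=\mathbb E[e^{-\theta W_1}f(X_1)]$. The Markov property gives $\mathcal K^l1=\mathbb E\,e^{-\theta W_l}$.

Write $\xi=\xi_0$, and evaluate $b$, $v=\log\phi$ and their derivatives at $x$. By Lemmas 1 and 2, the following expansions hold up to errors of size $\mathsf Ph^{3/2}(1+|\xi|)^3$:
$$
\begin{aligned}
v(X_1)-v(x)&\approx\sqrt{2h}\,\nabla v\cdot\xi+h\,b\cdot\nabla v+h\,\xi^\top(\nabla^2v)\xi,\\
W_1&\approx\sqrt{2h}\,b\cdot\xi+h|b|^2+h\,\xi^\top(\nabla b)\xi.
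\end{aligned}
$$
Let $\Upsilon:=v(X_1)-v(x)-\theta W_1$, and recall that $\nabla v-\theta b=\theta r$. Then
$$\mathbb E\Upsilon=h\theta(\operatorname{div}r+b\cdot r)+O(\mathsf Ph^{3/2}),\qquad\tfrac12\mathbb E\Upsilon^2=h\theta^2|r|^2+O(\mathsf Ph^{3/2}).$$
Moreover, $|\Upsilon|\le\mathsf P\sqrt h(1+|\xi|)$. So $\mathbb E[|\Upsilon|^3e^{|\Upsilon|}]\le\mathsf Ph^{3/2}$ once $h$ is below a suitable inverse power of $Q$. By (3.3),
$$\frac{\mathcal K\phi}\phi=\mathbb E\,e^\Upsilon=1+h\Big(\lambda-\frac\lambda\phi\Big)+O(\mathsf Ph^{3/2}).$$
Put $\mathcal Tf:=(1-\gamma)+\gamma\mathcal Kf$. Since $1-\gamma=\gamma\lambda h$, the last display gives
$$e^{-\varepsilon_h}\phi\le\mathcal T\phi\le e^{\varepsilon_h}\phi,\qquad\varepsilon_h:=\mathsf Ph^{3/2}.$$

**Many Steps.** The map $\mathcal T$ is monotone. For $t\ge0$ it satisfies $\mathcal T(e^tf)\le e^t\mathcal Tf$ and $\mathcal T(e^{-t}f)\ge e^{-t}\mathcal Tf$. Induction gives
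$$e^{-L\varepsilon_h}\phi\le\mathcal T^L\phi=\Phi+\gamma^L\mathcal K^L\phi\le e^{L\varepsilon_h}\phi.$$
By (C.3) and $\sup|v|\le\mathsf P$,
$$0\le\gamma^L\mathcal K^L\phi\le e^{-\lambda hL/2}\,e^{\mathsf P}\,(T/\sqrt h)^{\theta d}\,\phi.$$
This is at most $\eta\phi$ for a suitable $L=\lceil\mathsf Ph^{-1}\log(1/(h\eta))\rceil$. Then $L\varepsilon_h\le\mathsf P\sqrt h\log(1/(h\eta))$, which is at most $\eta$ for $h=(\eta/Q)^C$ with $C$ large. Hence $e^{-\eta}-\eta\le\Phi/\phi\le e^\eta$, and the first claim follows. ∎

### C.4 Proof of Lemma 5

Apply Lemma 4 with $\eta:=\theta\tau^2/11$. Put
$$\eta_1:=\eta\phi_0,\qquad M:=(T/\sqrt h)^{2\theta d}/\eta_1,\qquad\psi(t):=\min\{e^{-\theta t},M\}.$$
Since $\theta d\ge1/2$, we have $M\le(Q/\tau)^{O(\theta d)}$.

**Choosing the Batch.** Replacing $e^{-\theta W_l}$ by $\psi(W_l)$ changes its mean by at most $\mathbb E[e^{-2\theta W_l}]/M\le\eta_1$. Draw $N:=\lceil(M/\eta_1)^2\log(8|\Lambda_\tau|)\rceil$ independent noise sequences, and set
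$$\hat\Phi(x):=\frac1N\sum_{i=1}^N(1-\gamma)\sum_{l<L}\gamma^l\,\psi\big(W_l^{(i)}(x)\big).$$
This is an average of $N$ independent variables in $[0,M]$. By Hoeffding's inequality, with probability at least $3/4$ we have $|\hat\Phi-\Phi|\le2\eta_1$ on all of $\Lambda_\tau$. With probability at least $3/4$, every noise coordinate has magnitude at most $\sqrt{2\log(8NLd)}$. Fix a realization with both properties, and store it in the biases.

**Building the Network.** For inputs in $\Lambda_\tau$, all $X_l^{(i)}$ and $W_l^{(i)}$ are bounded by $(Q/\tau)^{O(1)}$. By Lemma 1, a network computes every $X_l^{(i)}$ and $\bar b_l^{(i)}$ *exactly*, using $N(L+1)$ copies of $\hat b$.

Use (N3) to square each coordinate of $\bar b_l^{(i)}$ within $\eta_1/(2MLd)$. This gives each $W_l^{(i)}$ within $\eta_1/(2M)$. These errors do not feed back into the trajectories. The function $\psi$ is $M$-Lipschitz, and we approximate it within $\eta_1/2$ by (N2). We obtain a network $\tilde\Phi$ with $|\tilde\Phi-\hat\Phi|\le\eta_1$ on $\Lambda_\tau$.

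On $\Lambda_\tau$ we now have $|\tilde\Phi/\phi-1|\le5\eta\le1/2$. So $\tilde\Phi\in[\phi_0/2,2M]$ and $|\log\tilde\Phi-\log\phi|\le10\eta$. Approximate the logarithm within $\eta$ on this interval, and divide by $\theta$. The resulting network $F$ has error at most $11\eta/\theta=\tau^2$. Its size is $NL\cdot S^2(QM/\tau)^{O(1)}=S^2(Q/\tau)^{O(\theta d)}$. ∎

### C.5 Proof of Lemma 6

For $j\in\{0,\dots,d\}$, define
$$\mathcal W_j:=\tau\big(j+(d+1)\mathbb Z\big),\qquad\mathrm{dist}_j(x):=\min_i\mathrm{dist}(x_i,\mathcal W_j).$$
Each coordinate of $x$ is at distance less than $\tau/2$ from at most one set $\mathcal W_j$. So every $x$ has an index $j$ with $\mathrm{dist}_j(x)\ge\tau/2$.

**Local Models.** When $\mathrm{dist}(t,\mathcal W_j)\ge\tau/8$, let $\mathrm{fl}_j(t)$ be the largest point of $\mathcal W_j$ below $t$. Extend $\mathrm{fl}_j$ linearly across the remaining intervals. For $x\in\Omega$, put $y:=\mathrm{fl}_j(x)$ and
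$$
a_i:=\frac{F(y+\tau e_i)-F(y)}\tau,\qquad
u_j(x):=\mathrm{clip}_{[-2H,2H]}\Big(F(y)+\sum_{i=1}^d\mathrm{mul}(a_i,\,x_i-y_i)\Big).
$$
Here $e_i$ is the $i$-th unit vector, and $\mathrm{mul}$ has range $2H$ and accuracy $\tau^2$.

Suppose $\mathrm{dist}_j(x)\ge\tau/8$. Then $y$ and $y+\tau e_i$ lie in $\Lambda_\tau$, and $0\le x_i-y_i\le2d\tau$. Hence $|a_i-\partial_iu(y)|\le3H\tau$. By Taylor's theorem, the clipping is inactive and
$$|u_j(x)-u(x)|\le\tau^2+d\tau^2+6d^2H\tau^2+2d^3H\tau^2\le\varepsilon_0:=10d^3H\tau^2.$$
Where $\mathrm{dist}_j>\tau/8$, the point $y$ and the numbers $a_i$ are locally constant. There, by (N3), $u_j-u$ is locally Lipschitz with constant at most
$$\sqrt d\,\tau^2+3\sqrt d\,H\tau+2d^{3/2}H\tau\le6d^3H\tau.$$

**Gluing.** Let $\mathrm{bonus}(t)$ be the piecewise linear function that takes the values $-4H$, $0$ and $3\varepsilon_0$ at $\tau/8$, $\tau/4$ and $\tau/2$, and is constant outside $[\tau/8,\tau/2]$. Define
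$$u_*(x):=\max_{0\le j\le d}\big\{u_j(x)+\mathrm{bonus}(\mathrm{dist}_j(x))\big\}.$$
Fix $x\in\Omega$. The terms of the maximum compare as follows.

- An index with $\mathrm{dist}_j(x)\ge\tau/2$ exists, and it contributes at least $u(x)+2\varepsilon_0$.
- An index with $\tau/8\le\mathrm{dist}_j(x)\le\tau/4$ contributes at most $u(x)+\varepsilon_0$.
- An index with $\mathrm{dist}_j(x)<\tau/8$ contributes at most $-2H<u(x)$.

By continuity, near $x$ the maximum involves only indices with $\mathrm{dist}_j>\tau/4$. For these, the bonus term has local Lipschitz constant at most $12\varepsilon_0/\tau=120d^3H\tau$. So $u_*-u$ is locally a maximum of $126d^3H\tau$-Lipschitz functions. Since $\Omega$ is convex, $u_*-u$ has this Lipschitz constant on all of $\Omega$.

Finally, let $\hat u:=u_*\circ\mathrm{clip}_{[-B,B]}$, which is $(H+1)$-Lipschitz on $\mathbb R^d$. It uses $(d+1)^2$ copies of $F$. The remaining parts have size $(Q/\tau)^{O(1)}$. ∎

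### C.6 Proof of Lemma 7

Let $\mathcal G:=\{\|Z\|_\infty\le A/4\}$. For large $C_1$, condition (4.1) gives
$$\Pr[\mathcal G^c]\le2de^{-A^2/32}\le D^{-20}.\tag{C.4}$$
Write a sample from $p$ as $X=(w,z)\in\mathbb R^n\times\mathbb R^m$. We repeatedly use the following characterization of the score. If a vector $X'$ has a smooth positive density, and $\mathbb E[f(X')\Xi]=-\mathbb E\nabla f(X')$ for all $f\in C_c^\infty$, then the score of $X'$ equals $\mathbb E[\Xi\mid X']$. The same holds for any block of coordinates of the score.

**The First Block.** Integration by parts in $\omega$ gives
$$\nabla_w\log p(X)=\ell^{-1}\,\mathbb E\big[(\varpi'/\varpi)(\omega)\,\big|\,X\big].$$
Since $\int(\varpi')^2/\varpi=\pi^2$, this has $L^2$ norm at most $\pi\sqrt n/\ell=\pi n/D$. Our network outputs zero in this block.

**The Second Block.** Let $\iota\in\{1,2\}$ be the leg that contains $t$, and let $Z'$ be the last $m$ coordinates of $Z$. Then
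$$z=Aag+Z',\qquad a:=\min\{1,2-t\}(3+\omega_0).$$
Given $(k,\iota)$, the variables $w,a,g,Z'$ are independent. The amplitude $a$ has density $\rho_\iota$ on $[0,4]$, where
$$\rho_1(a)=\varpi(a-3)\mathbf 1_{[2,4]}(a),\qquad\rho_2(a)=\int_a^4\frac{\rho_1(y)}y\,dy.$$
Both densities satisfy $\int_{\{\rho_\iota>0\}}(\rho_\iota')^2/\rho_\iota\le C$ on $(0,4)$. For $\rho_2$, this follows from $|\rho_2'|\le C(4-a)^2$ and $\rho_2\ge c(4-a)^3$.

Let $\sigma_{k,\iota}$ be the score of the conditional law of $z$ given $(k,\iota)$. Then $\nabla_z\log p(X)=\mathbb E[\sigma_{k,\iota}(z)\mid X]$. By Jensen's inequality, it suffices to build a network $s_z$ with
$$\|s_z(X)-\sigma_{k,\iota}(z)\|_{L^2}\le C/D.\tag{C.5}$$

**Large Amplitudes.** Put $\vartheta(a):=\min\{1,2a\}$ and
$$\Xi:=-Z'+\vartheta(a)\frac{g\cdot Z'}m\,g+\frac{(\vartheta\rho_\iota)'(a)}{Am\,\rho_\iota(a)}\,g.$$
For a test function $f(z)$, integrate the first two terms of $\mathbb E[f\,\Xi\mid k,\iota]$ by parts in $Z'$, and the third by parts in $a$. There are no boundary terms, because $\vartheta\rho_\iota$ vanishes at $0$ and $4$. The second and third contributions cancel, leaving $-\mathbb E[\nabla f\mid k,\iota]$. Hence $\sigma_{k,\iota}(z)=\mathbb E[\Xi\mid z,k,\iota]$. The third term of $\Xi$ has $L^2$ norm at most $C/(A\sqrt m)=C/D$.

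Define
$$\Pi(z):=\frac{\|z\|_1}m\operatorname{sgn}(z)-z,\qquad\chi(z):=\mathrm{clip}_{[0,1]}\Big(\frac{2\|z\|_1}{Am}-2\Big).$$
On $\mathcal G$, the number $\|z\|_1/m$ is within $A/4$ of $Aa$. So on $\mathcal G$, the condition $\chi(z)>0$ implies $a\ge3/4$, and then $g_iz_i\ge A/2\ge1$ for all $i$. In that case $\Pi(z)$ equals the sum of the first two terms of $\Xi$.

Both $\Pi(z)$ and those two terms have $L^4$ norm $O(D)$. By (C.4) and the Cauchy–Schwarz inequality, their contribution on $\mathcal G^c$ is $O(D^{-4})$. Jensen's inequality now gives
$$\big\|\chi(z)\big(\Pi(z)-\sigma_{k,\iota}(z)\big)\big\|_{L^2}\le\big\|\chi(z)\big(\Pi(z)-\Xi\big)\big\|_{L^2}\le C/D.\tag{C.6}$$

**Small Amplitudes.** Consider the field
$$s^\circ(w,z):=\chi(z)\Pi(z)+(1-\chi(z))\,\sigma_{\operatorname{sgn}(w),2}(z).$$
Assume $\mathcal G$. On the first leg, $a\ge2$, so $\chi(z)=1$. On the second leg, $k_iw_i\ge\ell-A/4\ge1$, so $\operatorname{sgn}(w)=k$. In both cases $s^\circ-\sigma_{k,\iota}=\chi\,(\Pi-\sigma_{k,\iota})$, which is controlled by (C.6).

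**The Network.** It remains to compute $s^\circ$ within $C/D$ on $\mathcal G$, where $\|z\|_\infty\le5A$. Replace $\operatorname{sgn}$ by $\mathrm{clip}_{[-1,1]}$. As shown above, this is exact on $\mathcal G$ whenever the corresponding term of $s^\circ$ has nonzero weight. Using (N1), compute $\hat g:=G(\mathrm{clip}_{[-1,1]}(w))\in[-1,1]^m$. When $\hat g=G(k)$, Bayes' rule gives
$$\sigma_{k,2}(z)=-z+\frac{\int_0^4\rho_2(a)\,Aa\,\big[e^{\Theta_1(a)}\hat g+e^{\Theta_2(a)}\tanh(Aaz)\big]\,da}{\int_0^4\rho_2(a)\big[e^{\Theta_1(a)}+e^{\Theta_2(a)}\big]\,da},$$
where
$$\Theta_1(a)=Aa\,\hat g\cdot z-\tfrac12D^2a^2,\qquad\Theta_2(a)=\sum_i\log\cosh(Aaz_i)-\tfrac12D^2a^2.$$

The exponents are $O(D^2)$-Lipschitz in $a$. So rounding $a$ to a uniform grid of mesh about $D^{-C}$, while keeping the $\rho_2$-mass of each cell, changes the ratio by at most $1/D$. Each cell has mass at least $D^{-O(1)}$. Subtract the largest exponent from all exponents. Then the exponentials are at most $1$, and the denominator is at least $D^{-O(1)}$.

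The resulting formula has a constant number of stages. Each stage consists of $D^{O(1)}$ sums, maxima, products and univariate functions, all with ranges and Lipschitz constants $D^{O(1)}$. By (N1)–(N3), a network of size $O(S_G)+D^{O(1)}$ computes $s^\circ$ within $2/D$ on $\mathcal G$.

Clip its output to $[-9A,9A]^m$, which contains $s^\circ$ on $\mathcal G$, and call the result $s_z$. Both $s_z(X)$ and $\sigma_{k,\iota}(z)$ have $L^4$ norm $O(D)$, so $\mathcal G^c$ contributes $O(D^{-4})$ to the error. This proves (C.5). ∎

### C.7 Proof of Lemma 8

**The Pseudorandom Start.** Fix $Y:=Y_{G(k)}(0)$ and put $\tau:=1/(4D)$. A fresh noiseless sample from Definition 6 lies within distance $4D\tau=1$ of $Y$ if all of the following hold:

- its coin selects the generator, and its seed is $k$;
- its time is at most $\tau$;
- each of its $n+1$ variables with density $\varpi$ is within $\tau$ of the corresponding variable of $Y$.

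Since $\varpi(y)\ge(1-|y|)^2$, this event has probability at least
$$\tfrac12\cdot2^{-n}\cdot\tfrac\tau2\cdot(\tau^3/3)^{n+1}\ge D^{-Cn}.$$
Moving the argument of $\mathsf n_d$ by at most $1$ from $Z$ lowers its logarithm by at most $|Z|+1/2$. Therefore
$$p\big(X_{G(k)}(0)\big)\ge D^{-Cn}\,e^{-|Z|-1/2}\,\mathsf n_d(Z).$$

**The Random Start.** Let $\nu$ be the conditional density of $X_U(0)$ given $(\omega_0,\omega)$. We have $\mathbb E[(p/\nu)(X_U(0))]=1$. So $p(X_U(0))\le100\,\nu(X_U(0))$ with probability at least $0.99$.

Put $A':=A(3+\omega_0)\ge2A$. On the event $\mathcal G$ of Appendix C.6,
$$\nu\big(X_U(0)\big)=2^{-m}\,\mathsf n_d(Z)\prod_{i=1}^m\Big(1+e^{-2A'U_iZ_i'-2A'^2}\Big)\le2^{-m}\,\mathsf n_d(Z)\big(1+e^{-A^2}\big)^m\le e\,2^{-m}\,\mathsf n_d(Z).$$

Also, $|Z|\le10\sqrt d$ with probability at least $0.99$. By (C.4), these two events and $\mathcal G$ hold together with probability at least $0.95$. When they do, the difference of the log-densities is at least
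$$m\log2-\log(100e)-10\sqrt d-\tfrac12-Cn\log D.$$
This is at least $m/2$ when $c_1$ in (4.1) is small enough. ∎

### C.8 Proof of Theorem 2

Suppose $\mathrm{err}_p(-\nabla E)\le m/(6400D)$. The function $f:=E+\log p$ is locally Lipschitz, and $\|\nabla f\|_{L^2(p)}=\mathrm{err}_p(-\nabla E)$.

For $g=G(k)$ and for $g=U$, each $X_g(t)$ has a density. By Fubini's theorem, almost surely $f$ is differentiable at $X_g(t)$ for almost every $t$. The two paths meet at $t=2$ and have speed at most $4D$. Hence
$$
\begin{aligned}
\mathbb E\big|f(X_{G(k)}(0))-f(X_U(0))\big|
&\le4D\int_0^2\mathbb E\Big[\big|\nabla f(X_{G(k)}(t))\big|+\big|\nabla f(X_U(t))\big|\Big]dt\\
&=16D\int|\nabla f|\,p\ \le\ \frac m{400}.
\end{aligned}
$$
By Markov's inequality, the two values of $f$ differ by at most $m/4$ with probability at least $0.99$. Combining this with Lemma 8, with probability at least $0.9$ we have
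$$\|Z\|_\infty\le A/4\qquad\text{and}\qquad E\big(X_U(0)\big)-E\big(X_{G(k)}(0)\big)\ge m/4.$$

Consider the following randomized test on an input $g\in\{\pm1\}^m$.

1. Draw $(U,\omega_0,\omega,Z)$, and reject if $\|Z\|_\infty>A/4$.
2. Compute $E(X_U(0))-E(X_g(0))$ within additive error $1$.
3. Accept if the result is at least $m/8$.

The test does not use the seed, and it accepts $g=G(k)$ with probability at least $0.9$. Now let $g$ be uniform and independent of the test's randomness. Acceptance implies that the exact difference is positive. Since $g$ and $U$ are exchangeable, this happens with probability at most $1/2$.

So some fixed choice of $(U,\omega_0,\omega,Z)$ with $\|Z\|_\infty\le A/4$ has advantage at least $0.4$. For this choice, $X_g(0)$ is an affine function of $g$ with coefficients of magnitude $O(D)$. By (N4), the test is a Boolean circuit of size $(\mathrm{size}(E)+d\log D)^{O(1)}$. Since $\log D\le d\le\mathrm{size}(E)$, this is at most $\mathrm{size}(E)^C$. The security of $G$ forces $\mathrm{size}(E)^C>\Sigma$. ∎

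### C.9 Proofs of Corollaries 2.1 and 2.2

In both cases take $m:=d-n$ and $A:=C_1\sqrt{\log m}$. Then $D=\Theta(\sqrt{d\log d})$, so $p\in\mathcal P(d,d)$ for large $d$.

**Corollary 2.1.** Let $n:=\lceil d^{\eta/2}\rceil$, so that (4.1) holds for large $d$. Take a generator from (G1) and truncate its output to $m$ bits. For every fixed $j$, it is $d^j$-secure for all large $d$. Lemma 7 gives
$$\mathrm{err}_p(s)^2\le\frac{Cn^2}{d\log d}\le d^{-1+\eta}.$$
Theorem 2 gives $\mathrm{err}_p(-\nabla E_d)^2\ge cd/\log d$. Finally, $d^{1-\eta}\,\mathrm{err}_p(s)+1\le d^{(1-\eta)/2}+1=o(\sqrt{d/\log d})$, which proves the last statement. ∎

**Corollary 2.2.** Let $n:=\lfloor c_2d/\kappa\rfloor$ for a small constant $c_2$. The bound $\kappa\ge\log d$ gives (4.1). The bound $\kappa\le d/\log^2d$ gives $n=\Omega(\log^2d)$. So (G2) yields a $2^{c_*n/2}$-secure generator with $m$ output bits and a circuit of size $d^{O(1)}$. By Lemma 7, for small $c_2$ and large $d$,
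$$\kappa\cdot\mathrm{err}_p(s)+1\le\frac{Cc_2d}D+1\le\frac m{6400D}.$$
By Theorem 2, an energy network with this accuracy has size $2^{\Omega(n)}=2^{\Omega(d/\kappa)}$. ∎
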